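# How many digits of the number of random 2-SAT solutions are log-normal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee et al. proved that the number $Z$ of solutions of a random 2-CNF with $n$ variables and fixed average degree $0<d<2$ is asymptotically log-normal. We ask how far this law can be localised. For all $0<d<2$ we prove a local limit theorem for $\log Z$ on intervals as short as $\exp(-n^a)$, with an explicit $a>0$ depending on $d$. Hence the first $n^a$ binary digits of $Z$ are log-normal in total variation. For $d<1$ we show that the exponent is best possible up to a factor of $17$, because $Z$ is confined with high probability to a set of $\exp(n^b)$ integers, with an explicit $b<1$. This obstruction disappears at $d=1$, where the likeliest positive value of $Z$ has probability $\exp(-n^{1-o(1)})$. For $1\le d<2$ we prove that the local law fails on exponentially small scales, but we do not determine the optimal scale. *MSC: 05C80, 60C05, 60F05, 11J71*

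## 1. Introduction

### 1.1. Background and motivation

Let $\Phi$ be a 2-CNF on $n$ variables whose $m$ clauses are independent and uniform among the $4\binom n2$ possibilities. We assume that $m\sim dn/2$ for a fixed $0<d<2$. In this range the number $Z=Z(\Phi)$ of satisfying assignments is positive with high probability ('w.h.p.') [9, 11].

Achlioptas et al. [2] computed the limit of $n^{-1}\log Z$. Chatterjee, Coja-Oghlan, Müller, Riddlesden, Rolvien, Zakharov and Zhu [8, Theorem 1.1] then identified the fluctuations. They found a number $\eta(d)\in(0,\infty)$ such that

$$\frac{\log Z-\mathbb E[\log Z\mid Z>0]}{\sqrt m}\ \longrightarrow\ \mathcal N(0,\eta(d)^2)\qquad\text{in distribution.}\tag{1.1}$$

This gives the probability that $\log Z$ falls into an interval whose length has order $\sqrt n$. Thus (1.1) describes how many digits $Z$ has, but says nothing about any one of them. Since $Z$ is an integer, a continuous approximation must break down at some scale. Integrality alone, however, only forces this at an exponentially small scale.

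We show that the approximation survives far below every polynomial scale. We also show that for $d<1$ it breaks down long before integrality requires. Both phenomena are arithmetic in nature.

### 1.2. The main results

Let $\Gamma_n$ be a Gaussian with mean $\mathbb E[\log Z\mid Z>0]$ and variance $m\eta(d)^2$. We say that the log-normal law *holds at scale* $\delta_n$ if

$$\lim_{n\to\infty}\ \sup_{K}\ \frac{\sqrt n}{|K|}\,\Big|\mathbb P[\log Z\in K]-\mathbb P[\Gamma_n\in K]\Big|=0,\tag{1.2}$$

where $K$ ranges over all bounded intervals of length $|K|\ge\delta_n$. For intervals within $O(\sqrt n)$ of the mean, (1.2) says that the ratio of the two probabilities tends to one. Moreover, (1.2) implies

$$Q_n:=\max_{z\ge1}\mathbb P[Z=z]=O(\delta_n/\sqrt n).\tag{1.3}$$

Our exponents are defined by

$$I(d)=d-1-\log d,\qquad J(d)=\frac{I(d)}{\log2},\qquad \alpha(d)=\frac1{17+4J(d)},\qquad \beta(d)=\frac1{1+J(d)}.$$

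**Theorem 1.1.** *Let $0<d<2$ and $0<a<\alpha(d)$. Then the log-normal law holds at scale $\exp(-n^a)$.*

The second theorem limits any further improvement.

**Theorem 1.2.**

*(i) Let $0<d<1$ and $b>\beta(d)$. Then there is a deterministic set of at most $\exp(n^b)$ positive integers that contains $Z$ w.h.p. Consequently, the log-normal law fails at scale $\exp(-n^b)$.*

*(ii) Let $1\le d<2$. Then $Q_n\ge\exp(-\psi(d)n-o(n))$, where*
$$\psi(d)=d-1-\tfrac d2\log d+\big(1-\tfrac d2\big)\log(2-d).$$
*Consequently, the log-normal law fails at scale $\exp(-cn)$ for every $c>\psi(d)$.*

For $d<1$ we have $\beta(d)/17\le\alpha(d)<\beta(d)<1$. Hence the smallest admissible scale is stretched exponential, and its exponent is determined up to a factor of $17$. As $d\to0$ this factor tends to $4$, and the exponent has order $1/\log(1/d)$. In part (ii) we have $\psi(1)=0$ and $\psi(d)\sim(d-1)^3/6$ as $d\downarrow1$.

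To phrase the results in terms of digits, let $\langle y\rangle_k$ denote $y\geq 0$ rounded down to $k$ significant binary digits.

**Corollary 1.3.** *Let $k=\lfloor n^a\rfloor$. The total variation distance between $\langle Z\rangle_k$ and $\langle\exp(\Gamma_n)\rangle_k$ tends to $0$ if $0<d<2$ and $0<a<\alpha(d)$. It tends to $1$ if $0<d<1$ and $a>\beta(d)$.*

The exponent $\beta(d)$ tends to one as $d\uparrow1$. The last theorem shows that every exponent for which the first assertion of Theorem 1.2(i) is true must do the same.

**Theorem 1.4.** *There is an absolute constant $C$ such that for every $1/2\le d\le3/2$,*
$$Q_n\le\exp\big(-n^{1-C|1-d|-o(1)}\big).$$

In particular, Theorems 1.2(ii) and 1.4 give $Q_n=\exp(-n^{1-o(1)})$ at $d=1$.

## 2. Proof strategy

Theorem 1.1 requires bounds on the Fourier transform
$$\varphi(\theta)=\mathbb E\big[\mathbb 1\{Z>0\}\,Z^{i\theta}\big]$$
at frequencies beyond $\exp(n^a)$. The central limit theorem (1.1) covers only $\theta=O(n^{-1/2})$. We treat all other frequencies by means of tree components of at most logarithmic order.

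### 2.1. Tree components

Let $G(\Phi)$ be the multigraph on the variables that has one edge for each clause. A *tree formula* is a 2-CNF whose multigraph is a tree. Let $T_s$ be uniformly random among the $4^{s-1}s^{s-2}$ tree formulas on $s$ labelled variables, and let
$$\chi_s(\theta)=\mathbb E\big[Z(T_s)^{i\theta}\big].$$
Each tree component of order $s$ contributes a factor $|\chi_s(\theta)|$ to our bound on $|\varphi(\theta)|$. Because we integrate over a very long range, we need such components to be present with overwhelming probability. Let $d_n=2m/(n-1)$, so that $d_n\to d$.

**Proposition 2.1.** *There is $c=c(d)>0$ such that the following holds for large $n$ and $2\le s\le\log^2n$. Let $\mathcal T$ be a set of $\gamma s^{s-2}$ trees on $\{1,\dots,s\}$ that is closed under isomorphism. Let $X$ be the number of components of $G(\Phi)$ isomorphic to a member of $\mathcal T$. Then*
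$$\mathbb P[X<\mu]\le O(\sqrt n)\,e^{-\mu/4},\qquad\text{where }\mu=c\gamma ns^{-4}e^{-I(d_n)s}.$$

Components of bounded order do not suffice. They produce only finitely many values of $Z$. By Dirichlet's approximation theorem there is therefore a frequency $1\le\theta\le n^{O(1)}$ at which all their phases lie within $n^{-2}$ of one.

### 2.2. Prescribing the number of solutions

Larger trees produce a much richer set of values. Following the binary expansion of an integer $k$, we construct a tree formula with $O(\log k)$ variables and exactly $k$ solutions. The degrees in the construction are bounded, so these trees are not too rare.

**Proposition 2.2.** *There is an absolute constant $c>0$ such that for all integers $j\ge0$ and $7\cdot2^j\le k<16\cdot2^j$,*
$$\mathbb P[Z(T_{2j+6})=k]\ge c\,(8e^2)^{-j}.$$

### 2.3. Logarithms do not resonate

It remains to show that the phases $k^{i\theta}$ with $N\le k\le2N$ cannot all line up. This is the main step. Write $\|x\|$ for the distance from $x$ to the nearest integer.

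**Proposition 2.3.** *Let $0<\varepsilon<1/2$ and let $N\ge N_0(\varepsilon)$ be an integer. For every real $\tau$ with $2\le\tau\le\exp(N^{1/2-\varepsilon})$ there is an integer $N\le k\le2N$ such that $\|\tau\log(k/N)\|\ge1/N$.*

The proof uses a function $F(t)=\sum_jc_j\log(t+j)$ with coefficients $c_j\in\{0,\pm1\}$. We choose the coefficients so that $F$ is extremely small for large $t$, although it is singular at $0$. Hence $\tau|F|$ passes through the value $1/2$. We show that it does so slowly enough to be caught at a rational point with a small denominator. At that point $F$ is a short integer combination of logarithms of integers.

Together, the three propositions give the required Fourier estimate.

**Corollary 2.4.** *Let $0<d<2$ and $0<a<\alpha(d)$. There is $c>0$ such that uniformly for $|\theta|\le\exp(n^a)$,*
$$|\varphi(\theta)|\le\exp(-cn\theta^2)+\exp\big(-n^{\alpha(d)-o(1)}\big).$$

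### 2.4. Small and large prime factors

A satisfiable component of order at most $s$ contributes only primes $p\le2^s$ to $Z$. Moreover, at most $(n+1)^{2^s}$ integers in $[1,2^n]$ are composed of such primes. Theorem 1.2 follows by balancing this count against the contribution of the larger components.

For Theorem 1.4 we need the converse, namely that many trees do contribute new primes. We prove this by a sieve argument for the transfer matrices along a long path.

**Proposition 2.5.** *There is an absolute constant $c_0>0$ such that the following holds for every fixed $0<\delta\le1/2$ and all large $s$. There is a set $\mathcal T$ of at least $s^{s-O(1)}e^{-\delta^2s}$ trees on $\{1,\dots,s\}$, closed under isomorphism, with the following property. Let $T\in\mathcal T$, and turn its edges into clauses with independent uniform signs. Then for any set $S$ of at most $e^{c_0\delta s}$ primes, the probability that all prime factors of the number of solutions belong to $S$ is at most $1/3$.*

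## 3. Discussion

The study of $\log Z$ goes back to the prediction of Monasson and Zecchina [13]. Abbe and Montanari [1] established a law of large numbers for almost all $d<2$, and the prediction itself was confirmed in [2]. The closest predecessor of the present paper is [8]. We use its conclusion (1.1) as a black box, and only for Theorem 1.1 and the first half of Corollary 1.3. To our knowledge, no local limit theorem for $\log Z$ and no superpolynomially small bound on $Q_n$ has appeared before.

Other refinements of the theory concern different quantities. Müller, Neininger and Zhu [14] showed that the limiting distribution of the variable marginals is discrete for $d\le1$ and has a continuous part for $1<d<2$. Theorems 1.2 and 1.4 show that $d=1$ is also a distinguished point for the atoms of $Z$ itself. The behaviour near $d=2$ is the subject of [3, 17].

It is a known principle that an independent summand can upgrade a central limit theorem to a local one. Penrose and Peres [15] formalised this for intervals of fixed length, and Breuillard [7] studied the role of Diophantine conditions for independent sums. At bounded frequencies we use components on three variables, which serve in [8] to bound the variance from below.

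Several other ingredients have precedents.

- Ragnarsson and Tenner [16] used binary expansions to build small posets with a prescribed number of order ideals. Proposition 2.2 adapts this idea to trees of bounded degree and a common order.
- The pigeonhole step in Proposition 2.3 is the classical one from the Prouhet–Tarry–Escott problem. Borwein, Erdélyi and Kós [4] used pigeonhole and complex-analytic arguments to determine how small a polynomial with coefficients $0,\pm1$ can be.
- Konyagin [12] used short integer relations to keep exponential sums away from their trivial bound. The use of Markov's polynomial inequality between grid points goes back to Ehlich and Zeller [10].
- Proposition 2.5 combines Chebyshev's method for finding large prime factors with expansion, in the spirit of the affine sieve of Bourgain, Gamburd and Sarnak [5].

Two gaps remain. For $d<1$ we do not determine the exact exponent. For $1\le d<2$ we do not know whether (1.2) holds at scale $\exp(-n^a)$ for every $a<1$. Theorem 1.4 does not decide this even at $d=1$, because it concerns atoms only. For $d>1$ our upper bounds make no use of the randomness in the giant component.

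**Organisation.** Section 4 collects standard tools. Sections 5–7 prove Propositions 2.1–2.3, and Section 8 proves Proposition 2.5. The main results follow in Sections 9–11.

## 4. Preliminaries and notation

### 4.1. Formulas and trees

The number of solutions of a 2-CNF is the product of the numbers of solutions of its components. A tree formula remains satisfiable if any one variable is fixed. Indeed, root the tree at that variable and let every other variable satisfy the clause leading to its parent.

By Cayley's formula, there are $\ell s^{s-\ell-1}$ forests on $s$ labelled vertices that consist of $\ell$ trees with prescribed roots. We also use the classical identities
$$\sum_{k\ge1}\frac{k^{k-1}e^{-k}}{k!}=1,\qquad\sum_{k\ge1}\frac{k^{k-2}e^{-k}}{k!}=\frac12.\tag{4.1}$$

### 4.2. Analysis

**Fact 4.1 (Hadamard's three lines theorem).** *Let $g$ be bounded and continuous on the strip $0\le\operatorname{Re}u\le\pi/2$ and holomorphic in its interior. Suppose that $|g|\le A$ on the left edge and $|g|\le B$ on the right edge. Then $|g(u)|\le A(B/A)^{2u/\pi}$ for real $0\le u\le\pi/2$.*

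**Fact 4.2 (A. A. Markov).** *If a real polynomial $P$ of degree at most $D$ satisfies $|P|\le1$ on an interval of length $l$, then $|P'|\le2D^2/l$ on that interval.*

We will also use Mertens' estimate $\sum_{p\le y}\frac{\log p}{p-1}=\log y+O(1)$, where $p$ ranges over the primes.

### 4.3. Expansion

Bourgain and Varjú [6, Theorem 1] proved that the reductions modulo $q$ of a Zariski-dense subgroup of $\mathrm{SL}_2(\mathbb Z)$ have Cayley graphs that form a family of expanders. Here the finite symmetric generating set is fixed and $q$ ranges over all positive integers. Subgroups of finite index are Zariski-dense. The usual spectral formulation of expansion therefore gives the following.

**Fact 4.3.** *Suppose that a finite set $\Sigma$ generates a subgroup $\Delta$ of finite index in $\mathrm{SL}_2(\mathbb Z)$. Then there is $c>0$ with the following property. For every $q$, every unitary representation of the reduction of $\Delta$ modulo $q$ without non-zero invariant vectors, and every vector $f$,*
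$$\max_{g\in\Sigma}\|gf-f\|_2\ge c\|f\|_2.$$

## 5. Proof of Proposition 2.1

Replace $m$ by a Poisson variable with mean $m$. This variable equals $m$ with probability $\Omega(n^{-1/2})$. Hence it suffices to prove $\mathbb P[X<\mu]\le e^{-\mu/4}$ in the Poisson model. There the pairs of vertices have independent $\mathrm{Po}(d_n/n)$ edge multiplicities.

We perform $M=\lfloor n/(4s^2)\rfloor$ trials. Initially all vertices are *untouched*. A trial picks an untouched vertex $v$ and explores its component, querying one multiplicity at a time. It aborts as soon as it reaches a previously touched vertex or has found $s+1$ vertices. All vertices found become touched. The trial *succeeds* if it does not abort and the component is isomorphic to a member of $\mathcal T$.

At the start of each trial, no pair of untouched vertices has been queried. Furthermore, every queried pair that contains an untouched vertex has multiplicity zero. Hence, given the past, any specified tree on $s$ untouched vertices is a component with probability at least $(d_n/n)^{s-1}e^{-d_ns}$. For different trees containing $v$ these events are disjoint.

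Since $M(s+1)+s\le n/s$, the number of $s$-sets of untouched vertices that contain $v$ is at least
$$\frac{(n-n/s)^{s-1}}{(s-1)!}\ge\frac{n^{s-1}}{e\,(s-1)!}.$$
Using $s!\le es^{s+1/2}e^{-s}$, we see that each trial succeeds with conditional probability at least
$$\frac{\gamma s^{s-1}}{e\,s!}\,d_n^{s-1}e^{-d_ns}\ \ge\ \frac{\gamma\,e^{-I(d_n)s}}{e^2d_ns^{3/2}}=:\rho.$$
Successful trials find distinct components, so $X$ stochastically dominates $\mathrm{Bin}(M,\rho)$. For small enough $c$ we have $M\rho\ge2\mu$. The Chernoff bound then gives $\mathbb P[X<\mu]\le e^{-M\rho/8}\le e^{-\mu/4}$. ∎

## 6. Proof of Proposition 2.2

Say that a tree formula with root $o$ has *value* $x$ if it has exactly $x$ solutions with $o$ true and exactly one with $o$ false. It then has $x+1$ solutions in total. A single variable has value $1$. Consider two operations, each of which adds one variable.

- **D:** add a variable $y$ and the clause $o\vee y$. The value becomes $2x$.
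- **I:** add a variable $o'$ and the clause $o'\vee\neg o$, and make $o'$ the root. The value becomes $x+1$.

Starting from a single variable, three operations produce the values $4,5,6,8$. Hence four operations produce each of $5,\dots,10$ and $12$, and five produce each of $6,\dots,14$. So every number of solutions from $7$ to $15$ is attained on six variables.

Suppose that the current formula has $z$ solutions. Applying **D** and then **I** gives $2z$ solutions. Applying **I** and then **D** gives $2z+1$. After $j$ such pairs of operations we therefore obtain every integer $7\cdot2^j\le k<16\cdot2^j$, on exactly $s=2j+6$ variables.

Fix $k$, and let $T$ be the unsigned tree of the resulting formula. The successive roots form a path on at most $j+6$ vertices, and all other vertices are leaves. After the first five operations, **D** is never applied three times in a row. Thus all degrees are bounded, and all but $O(1)$ vertices are adjacent to at most two leaves. An automorphism of $T$ fixes or reverses the path of non-leaves. Consequently, $|\mathrm{Aut}(T)|=O(2^j)$.

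The tree $T$ has $s!/|\mathrm{Aut}(T)|$ labelled copies. On each of them, negating subsets of the variables yields $2^s$ distinct formulas with $k$ solutions. Therefore
$$\mathbb P[Z(T_s)=k]\ \ge\ \frac{s!\,2^s}{|\mathrm{Aut}(T)|\,4^{s-1}s^{s-2}}\ \ge\ \frac{(2e)^{-s}}{|\mathrm{Aut}(T)|}=\Omega\big((8e^2)^{-j}\big).\qquad∎$$

## 7. Proof of Proposition 2.3

Throughout this section $N$ is large in terms of $\varepsilon$. Let
$$H=\lfloor N^{1-\varepsilon}\rfloor,\qquad r=\lceil3N^{1/2-\varepsilon}\rceil,\qquad w_0=\frac1{2\log N},\qquad L=\log(N\tau).$$

### 7.1. An auxiliary function

As $A$ ranges over the subsets of $\{0,\dots,H\}$, the vector of power sums $(\sum_{j\in A}j^i)_{0\le i\le r}$ takes at most $N^{(r+1)^2}<2^H$ values. So two distinct subsets have the same power sums. Subtracting their indicator functions yields $c_0,\dots,c_H\in\{0,\pm1\}$, not all zero, such that
$$\sum_jc_jP(j)=0\qquad\text{for every polynomial $P$ of degree at most $r$.}\tag{7.1}$$
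Shifting the sequence preserves (7.1), so we may assume that $c_0\ne0$. Using the principal branch of the logarithm, define
$$F(t)=\sum_{j=0}^Hc_j\log(t+j)\qquad(t\in\mathbb C\setminus(-\infty,0]).$$

**Lemma 7.1.**

*(i) If $|t|\ge2H$, then $\tau|F(t)|\le1/4$.*

*(ii) If $\operatorname{Re}w\ge w_0$, then $|F(w^2)|\le N$.*

*(iii) There is a real $t_0\ge4w_0^2$ with $|F(t_0)|\ge1$.*

*Proof.* (i) Since $\sum_jc_j=0$, we have $F(t)=\sum_jc_j\log(1+j/t)$. Expand in powers of $1/t$. By (7.1) the first $r$ terms cancel, so $|F(t)|\le(H+1)2^{-r}$. Because $3\log2>2$, this is at most $1/(4\tau)$.

(ii) By (i) we may assume that $|w^2|<2H$. Then for all $0\le j\le H$,
$$w_0^2\le|w+i\sqrt j|\cdot|w-i\sqrt j|=|w^2+j|\le3H.$$
Hence $|F(w^2)|\le(H+1)(\log(3H)+\pi)\le N$.

(iii) For $0<t\le w_0$ we have
$$c_0F'(t)\ge\frac1t-\sum_{j=1}^H\frac1j\ge\frac1t-\log N\ge\frac1{2t}.$$
Thus $|F(w_0)-F(4w_0^2)|\ge\frac12\log\frac1{4w_0}\ge2$. One of these two points serves as $t_0$. ∎

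### 7.2. Locating a crossing

By parts (i) and (iii), the equation $\tau|F(t)|=1/2$ has a largest real solution $t_*$. It satisfies
$$t_0<t_*<2H,\qquad\tau|F(t)|\le1/2\quad\text{for all }t\ge t_*.\tag{7.2}$$

**Lemma 7.2.** *We have $\sqrt{t_*}\ge L/(\pi\log^2N)$.*

*Proof.* On the strip $0\le\operatorname{Re}u\le\pi/2$ we have $\operatorname{Re}\sin u\ge0$. By Lemma 7.1(ii), the function
$$g(u)=F\big((w_0+\sqrt{t_*}\sin u)^2\big)$$
is therefore holomorphic and bounded by $N$ on the strip. On the right edge $\sin u$ is real and at least $1$, so (7.2) gives $|g|\le1/\tau$ there.

Let $u_0=\arcsin((\sqrt{t_0}-w_0)/\sqrt{t_*})$. Since $\sqrt{t_0}\ge2w_0$, we have $u_0\ge w_0/\sqrt{t_*}$. Fact 4.1 yields
$$1\le|F(t_0)|=|g(u_0)|\le N\exp(-2u_0L/\pi).$$
Hence $w_0/\sqrt{t_*}\le\pi\log N/(2L)$, which is the assertion. ∎

**Lemma 7.3.** *Let $h=\lceil\log^5N\rceil$ and $t_1=\lceil ht_*\rceil/h$. Then $\|\tau F(t_1)\|\ge1/4$.*

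*Proof.* Consider the closed disc with centre $5t_*/4$ and radius $t_*/2$. On this disc $\operatorname{Re}\sqrt t\ge\sqrt{\operatorname{Re}t}\ge w_0$. Hence Lemma 7.1(ii) gives $\tau|F|\le e^L$ there.

Let $P$ be the Taylor polynomial of $\tau F$ at the centre, of degree $D=\lceil2L\rceil$. On the interval $[t_*,3t_*/2]$, Cauchy's estimates give
$$|P-\tau F|\le e^L2^{-D}\le1/20.$$
In particular, $|P|\le1$ on this interval by (7.2). Fact 4.2 and Lemma 7.2 now show that on the same interval
$$|P'|\le4D^2/t_*=O(\log^4N).$$
Since $t_*\ge\log^{-2}N$, the point $t_1\in[t_*,t_*+1/h]$ lies in the interval. Consequently,
$$\frac12\ \ge\ \tau|F(t_1)|\ \ge\ \frac12-\frac2{20}-\frac{O(\log^4N)}h\ \ge\ \frac14.\qquad∎$$

*Proof of Proposition 2.3.* The integers $k_j=h(t_1+j)$, $0\le j\le H$, satisfy $1\le k_j\le3hH\le N$. Choose integers $0\le\nu_j\le1+\log_2N$ such that $N\le2^{\nu_j}k_j\le2N$. Since $\sum_jc_j=0$,
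$$F(t_1)=\sum_jc_j\log\frac{2^{\nu_j}k_j}N-\Big(\sum_jc_j\nu_j\Big)\log\frac{2N}N.$$
The right-hand side is a sum of at most $(H+1)(2+\log_2N)\le N/4$ terms of the form $\pm\log(k/N)$, with integers $N\le k\le2N$. By Lemma 7.3 and the triangle inequality, one of them satisfies $\|\tau\log(k/N)\|\ge1/N$. ∎

## 8. Proof of Proposition 2.5

### 8.1. Clause matrices

A *clause matrix* is one of the four $2\times2$ matrices with three entries $1$ and one entry $0$. These are the truth tables of the four clauses on two given variables. Each has determinant $\pm1$.

For a power $q$ of a prime $p$, let $\mathcal P_q$ be the projective line modulo $q$. It consists of the vectors in $(\mathbb Z/q\mathbb Z)^2$ that are not divisible by $p$, taken up to multiplication by units. We have $|\mathcal P_q|\ge q$. An integer matrix whose determinant is coprime to $p$ permutes $\mathcal P_q$, and so acts unitarily on functions on $\mathcal P_q$.

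**Lemma 8.1.** *There is an absolute constant $0<\lambda<1$ with the following property. Let $A,A'$ be independent uniform clause matrices. Then $\|\mathbb E[A'Af]\|_2\le\lambda\|f\|_2$ for every prime power $q$ and every function $f$ on $\mathcal P_q$ with sum zero.*

*Proof.* Let
$$U=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad V=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad W=U^{-1}V=\begin{pmatrix}0&-1\\1&1\end{pmatrix}.$$
Let $\Delta$ be the group generated by $W$ and $U^{-1}WU$. Direct multiplication gives $U^{-1}WU=W^2U^2$. Hence $\Delta=\langle W,U^2\rangle$, and $U$ normalises $\Delta$. As $U$ and $V$ generate $\mathrm{SL}_2(\mathbb Z)$, we obtain $\mathrm{SL}_2(\mathbb Z)=\Delta\cup\Delta U$.

Every point of $\mathcal P_q$ has the form $[1:x]=V^x[1:0]$ or $[x:1]=U^xW[1:0]$. So $\mathrm{SL}_2(\mathbb Z)$ acts transitively. Because $U$ fixes $[1:0]$, the subgroup $\Delta$ acts transitively as well. Thus Fact 4.3 applies to the functions with sum zero. It shows that one of
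$$\|UVf-UUf\|_2=\|Wf-f\|_2,\qquad\|VUf-UUf\|_2=\|U^{-1}WUf-f\|_2$$
is at least $c\|f\|_2$, for an absolute constant $c>0$.

Now $\mathbb E[A'Af]$ is the average of sixteen vectors of norm $\|f\|_2$, two of which are at distance at least $c\|f\|_2$. Its squared norm is therefore at most $(1-c^2/256)\|f\|_2^2$. ∎

### 8.2. Trees with a long path

Let
$$\ell=\lfloor\delta s\rfloor,\qquad R=\lceil\ell/13\rceil,\qquad R_0=\Big\lceil\frac{3\log s}{\log(1/\lambda)}\Big\rceil.$$
Given a path $v_1,\dots,v_\ell$ in a tree, call $v_i$ *bare* if it has no neighbour off the path. Let $\mathcal T$ consist of the trees on $\{1,\dots,s\}$ that contain a path on $\ell$ vertices such that

- the last $2R_0$ vertices are bare, and
- at least $R$ of the vertices $v_i$ with even $i<\ell$ are bare.

**Lemma 8.2.** *We have $|\mathcal T|\ge s^{s-O(1)}e^{-\delta^2s}$.*

*Proof.* Since $\ell\le s/2$, the number of choices for the ordered path is
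$$s(s-1)\cdots(s-\ell+1)\ge s^\ell e^{-\ell^2/s}\ge s^\ell e^{-\delta^2s}.$$
Each choice extends to $\ell s^{s-\ell-1}$ trees. Choose an extension uniformly.

The number of extensions in which $j$ specified path vertices are bare equals $(\ell-j)(s-j)^{s-\ell-1}$. Hence, given that $j\le2R_0$ specified vertices are bare, any further one is bare with probability
$$\frac{\ell-j-1}{\ell-j}\Big(1-\frac1{s-j}\Big)^{s-\ell-1}\ge\frac{1-o(1)}e\ge\frac13.$$
So the first condition holds with probability at least $3^{-2R_0}=s^{-O(1)}$.

Given the first condition, the proportion of bare vertices among the $v_i$ with even $i<\ell$ has expectation at least $1/3$. It is therefore at least $1/6$ with probability at least $1/5$. For large $s$ this implies the second condition. Finally, each tree has been counted at most $s^2$ times. ∎

### 8.3. The sieve

Fix $T\in\mathcal T$ and a path as above. Deleting the edges of the path leaves trees $B_1,\dots,B_\ell$ with $v_i\in B_i$. Condition on all signs in these trees.

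Let $D_i$ be the diagonal matrix whose entries count the solutions of $B_i$ with $v_i$ true and false, respectively. These entries are positive, and $D_i$ is the identity if $v_i$ is bare. The edges of the path give independent uniform clause matrices $A_1,\dots,A_{\ell-1}$. Define
$$u_1=D_1\binom11,\qquad u_{i+1}=D_{i+1}A_iu_i.$$
The number of solutions of the formula is the sum of the coordinates of $u_\ell$.

Let $u_i^*$ be $u_i$ divided by the greatest common divisor of its coordinates, and let $Y$ be the sum of the coordinates of $u_\ell^*$. Then $Y$ divides the number of solutions, and so $Y\le2^s$. Call a prime *bad* if it divides $\prod_i\det D_i$, and *good* otherwise. This product is at most $4^s$, so there are at most $2s$ bad primes. Finally, let $\Lambda=R\log(1/\lambda)$.

**Lemma 8.3.** *Let $q$ be a power of a prime $p$, and let $x\in\mathcal P_q$. The probability that $u_\ell^*$ represents $x$ is at most $1/q+e^{-\Lambda}$ if $p$ is good, and at most $1/q+s^{-3}$ if $p$ is bad.*

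*Proof.* Suppose that $p$ is good. Then $u_i$ and $u_i^*$ represent the same point of $\mathcal P_q$. Let $f_i$ be the distribution of this point minus the uniform distribution. We have $\|f_1\|_2\le1$. Each step applies an average of unitary maps, so $\|f_i\|_2$ is non-increasing. Moreover, if $v_i$ is bare and $1<i<\ell$, then Lemma 8.1 gives $\|f_{i+1}\|_2\le\lambda\|f_{i-1}\|_2$. Applying this at $R$ even indices yields $\|f_\ell\|_\infty\le\lambda^R=e^{-\Lambda}$.

If $p$ is bad, condition on $u_{\ell-2R_0}$. The remaining steps involve only clause matrices, which preserve coprimality of the coordinates. Hence $u_\ell^*$ is the image of $u^*_{\ell-2R_0}$ under $2R_0$ independent uniform clause matrices. The same argument now gives an error of at most $\lambda^{R_0}\le s^{-3}$. ∎

*Proof of Proposition 2.5.* Set $c_0=\log(1/\lambda)/300$. Then $|S|\le y:=e^{\Lambda/20}$ for large $s$.

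Applying Lemma 8.3 with arbitrarily large primes, we see that $u_\ell^*$ takes any given value with probability at most $e^{-\Lambda}$. Hence
$$\mathbb P\big[Y\le e^{\Lambda/3}\big]\le e^{2\Lambda/3}e^{-\Lambda}=o(1).\tag{8.1}$$

Let $Y_S$ be the largest divisor of $Y$ composed of primes from $S$. A prime power $q$ divides $Y$ exactly when $u_\ell^*$ represents $[1:-1]\in\mathcal P_q$. So Lemma 8.3 gives
$$\mathbb E[\log Y_S]=\sum_{p\in S}\ \sum_{j\ge1:\,p^j\le2^s}\mathbb P[p^j\text{ divides }Y]\log p\ \le\ \sum_{p\in S}\frac{\log p}{p-1}+s|S|e^{-\Lambda}+\frac{2s^2}{s^3}.$$
The last two terms are $o(1)$. In the remaining sum, the primes up to $y$ contribute at most $\log y+O(1)$ by Mertens' estimate. The others contribute at most $y\log y/(y-1)$. Thus $\mathbb E[\log Y_S]\le\Lambda/10+O(1)$, and Markov's inequality yields
$$\mathbb P\big[Y_S>e^{\Lambda/3}\big]\le\frac3{10}+o(1).\tag{8.2}$$

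If all prime factors of the number of solutions lie in $S$, then $Y=Y_S$. In that case one of the events in (8.1) and (8.2) occurs. Their total probability is at most $1/3$ for large $s$, uniformly in $T$, $S$ and the conditioning. Together with Lemma 8.2, this proves the proposition. ∎

## 9. Proof of Theorem 1.1

*Proof of Corollary 2.4.* Let $X$ be the number of tree components of order $s$. Condition on their vertex sets and on the multiset of all clauses outside them. Every choice of tree formulas on these vertex sets is equally likely, so the $X$ components are independent copies of $T_s$. Proposition 2.1 with $\gamma=1$ therefore gives
$$|\varphi(\theta)|\le\mathbb E\big[|\chi_s(\theta)|^X\big]\le|\chi_s(\theta)|^\mu+O(\sqrt n)\,e^{-\mu/4}.\tag{9.1}$$

First suppose that $|\theta|\le4\pi$. Take $s=3$, so that $\mu=\Theta(n)$. We have $Z(T_3)=5$ if the middle variable appears twice with the same sign, and $Z(T_3)=4$ otherwise. Since $2\pi\log(5/4)<\pi/2$,
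$$|\chi_3(\theta)|=\cos\big(\tfrac\theta2\log\tfrac54\big)\le e^{-\theta^2/200}.$$
In this range the assertion follows from (9.1).

Now suppose that $4\pi\le|\theta|\le\exp(n^a)$. Write $\alpha=\alpha(d)$. Choose $s=2j+6$ with $n^{4\alpha}\le2^s<4n^{4\alpha}$, and let $N=7\cdot2^j=\Theta(n^{2\alpha})$. For a small fixed $\varepsilon>0$ and large $n$ we have $n^a\le N^{1/2-\varepsilon}$. Proposition 2.3 with $\tau=|\theta|/(2\pi)$ thus provides an integer $N<k\le2N$ such that $x=\tau\log(k/N)$ satisfies $\|x\|\ge1/N$.

By Proposition 2.2, $Z(T_s)$ takes each of the values $N$ and $k$ with probability at least $\rho=c(8e^2)^{-j}$. Using $1-|\cos\pi x|\ge4\|x\|^2$ and $32e^2<2^8$, we obtain for large $n$
$$|\chi_s(\theta)|\le1-2\rho+\rho\,|N^{i\theta}+k^{i\theta}|=1-2\rho\,(1-|\cos\pi x|)\le1-\frac{8\rho}{N^2}\le1-2^{-4s}.$$
Finally, $\mu=n^{1-4\alpha J(d)+o(1)}=n^{17\alpha+o(1)}$. Hence $\mu2^{-4s}=n^{\alpha+o(1)}$, and (9.1) completes the proof. ∎

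*Proof of Theorem 1.1.* Fix $a<a'<\alpha(d)$ and let $\Theta=\exp(n^{a'})$. Let $\xi$ be independent of $\Phi$, with the Fejér density $(1-\cos\Theta x)/(\pi\Theta x^2)$. Its characteristic function is $(1-|\theta|/\Theta)^+$, and $\mathbb P[|\xi|>y]\le2/(\Theta y)$ for all $y>0$.

Let $f$ be the density of $\log Z+\xi$ on the event $Z>0$, and let $g$ be the density of $\Gamma_n$. Fourier inversion gives
$$2\pi\sqrt m\,\|f-g\|_\infty\le\int_{\mathbb R}\bigg|\varphi\Big(\frac u{\sqrt m}\Big)\Big(1-\frac{|u|}{\Theta\sqrt m}\Big)^+-\mathbb E\big[e^{iu\Gamma_n/\sqrt m}\big]\bigg|\,\mathrm du.$$
For any fixed $B$, the integral over $|u|\le B$ tends to zero by (1.1). By Corollary 2.4, applied with $a'$, the remainder is at most
$$\int_{|u|>B}\big(e^{-cu^2n/m}+e^{-\eta(d)^2u^2/2}\big)\,\mathrm du+2\Theta\sqrt m\,\exp\big(-n^{\alpha(d)-o(1)}\big).$$
Letting $n\to\infty$ and then $B\to\infty$, we conclude that
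$$\|f-g\|_\infty=o(n^{-1/2}).\tag{9.2}$$

It remains to remove $\xi$. Let $y=\Theta^{-1/2}$, and let $K$ be an interval with $|K|\ge\exp(-n^a)$. Obtain $K^+$ by extending $K$ by $y$ at both ends, and $K^-$ by shortening it by $y$ at both ends. Then
$$\int_{K^-}f-2y\ \le\ \mathbb P[\log Z\in K]\ \le\ \int_{K^+}f+2y.$$
By (9.2), both bounds equal $\mathbb P[\Gamma_n\in K]+o(|K|/\sqrt n)+O(y)$, uniformly in $K$. Since $y=o(\exp(-n^a)/\sqrt n)$, this proves (1.2). ∎

## 10. Proof of Theorem 1.2 and Corollary 1.3

In both parts of Theorem 1.2, the failure of the log-normal law follows from the first assertion and (1.3).

### 10.1. The case $d<1$

Write $\beta=\beta(d)$ and let $s=\lceil\beta\log_2n\rceil$. Since $1-\beta J(d)=\beta<b$, we can choose $d<d'<1$ such that $1-\beta J(d')<b$.

Couple $\Phi$ with the binomial random graph $G(n,d'/n)$ so that w.h.p. the latter contains the simple graph underlying $G(\Phi)$. In $G(n,d'/n)$, breadth-first search shows that a given vertex lies in a component of order greater than $s$ with probability at most
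$$\mathbb P[\mathrm{Bin}(sn,d'/n)\ge s]\le e^{-I(d')s}\le n^{-\beta J(d')}.$$
By Markov's inequality, w.h.p. at most $n^b$ variables of $\Phi$ lie in components of order greater than $s$.

Suppose that this event occurs and that $Z>0$. Write $Z=Z'Z''$, where $Z'$ is the contribution of the components of order at most $s$. Then $Z'\le2^n$, and all prime factors of $Z'$ are at most $2^s\le2n^\beta$. Moreover, $Z''\le2^{n^b}$. For large $n$, the number of such products is at most
$$(n+1)^{2n^\beta}\,2^{n^b}\le\exp(n^b).\qquad∎$$

### 10.2. The case $1\le d<2$

Let $s=\lfloor\frac12\log_2n\rfloor$, and let $\mathfrak F$ be the event that $G(\Phi)$ is a forest whose components have order at most $s$. On $\mathfrak F$ we have $Z\ge1$, and all prime factors of $Z$ are at most $\sqrt n$. So on this event $Z$ takes at most $(n+1)^{\sqrt n}=e^{o(n)}$ values. It suffices to show that $\mathbb P[\mathfrak F]\ge\exp(-\psi(d)n-o(n))$.

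A forest with $m$ edges has $t=n-m$ components. Let $Y_1,\dots,Y_t$ be independent with
$$\mathbb P[Y_i=k]=p_k=\frac{2k^{k-2}e^{-k}}{k!}\qquad(k\ge1).$$
By (4.1) this is a probability distribution with mean $2$. Furthermore, $p_k$ has order $k^{-5/2}$. Counting forests by the orders of their components gives
$$\mathbb P[\mathfrak F]=\frac{m!}{\binom n2^m}\cdot\frac{n!\,e^n}{t!\,2^t}\cdot\mathbb P\Big[\sum_iY_i=n,\ \max_iY_i\le s\Big].\tag{10.1}$$
By Stirling's formula, the product of the first two factors equals
$$\Big(\frac de\Big)^m\Big(\frac e{2-d}\Big)^te^{o(n)}=\exp(-\psi(d)n+o(n)).$$

To bound the last factor, we prescribe the number $t_k$ of indices $i$ with $Y_i=k$. Let $t_k=\lfloor tp_k\rfloor$ for $3\le k<s$, and let $t_s=\lfloor(n-2t)^+/s\rfloor$. Further, let
$$t_2=n-t-\sum_{k=3}^s(k-1)t_k,\qquad t_1=t-\sum_{k=2}^st_k.$$
Then $\sum_kt_k=t$ and $\sum_kkt_k=n$.

Because $d\ge1$, we have $(s-1)t_s=n-2t+o(n)$. Since $\sum_{k\geq1}(k-1)p_k=1$, it follows that $t_2=tp_2+o(n)$ and $t_1=tp_1+o(n)$. In particular, both are positive for large $n$.

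By the standard lower bound on multinomial probabilities, these counts occur with probability at least
$$(t+1)^{-s}\exp\Big(-\sum_{k=1}^st_k\log\frac{t_k}{tp_k}\Big).$$
In the sum, the terms $k=1,2$ are $o(n)$, and the terms $3\le k<s$ are non-positive. The term $k=s$ is at most $t_s\log(1/p_s)=O(n\log s/s)=o(n)$. Hence the last factor of (10.1) is at least $e^{-o(n)}$. ∎

### 10.3. Digits

*Proof of Corollary 1.3.* The level sets of $x\mapsto\langle e^x\rangle_k$ partition $\mathbb R$ into intervals whose lengths lie between $2^{-k}$ and $2^{1-k}$.

Suppose that $a<\alpha(d)$. Then $2^{-k}\ge\exp(-n^a)$, so Theorem 1.1 applies to each of these intervals. Fix $B$ and consider the intervals within distance $B\sqrt n$ of the mean. By (1.2), their total contribution to the variation distance is $o(1)$. By (1.1), the remaining mass of both distributions tends to zero as $n\to\infty$ and then $B\to\infty$.

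Now suppose that $d<1$ and $a>\beta(d)$. Choose $\beta(d)<b<a$. By Theorem 1.2(i), a fixed collection of at most $\exp(n^b)$ of the intervals contains $\log Z$ w.h.p. Their total length is at most $2^{1-k}\exp(n^b)=o(1)$. Hence they contain $\Gamma_n$ with probability $o(1)$. ∎

## 11. Proof of Theorem 1.4

Fix $0<\delta\le1/2$, and let $c_0$ be the constant from Proposition 2.5. Set
$$s=\Big\lfloor\frac{\log n}{c_0\delta+\delta^2+I(d)}\Big\rfloor,\qquad\kappa=\frac{c_0\delta}{c_0\delta+\delta^2+I(d)}.$$
Apply Proposition 2.1 to the family $\mathcal T$ from Proposition 2.5. Then
$$\mu\ge n^{1-o(1)}e^{-(\delta^2+I(d))s}\ge n^{\kappa-o(1)}.$$
Let $M=\lfloor\min\{\mu,\,e^{c_0\delta s}/s\}\rfloor=n^{\kappa-o(1)}$. With probability at least $1-O(\sqrt n)e^{-M/4}$, the multigraph $G(\Phi)$ has at least $M$ components isomorphic to members of $\mathcal T$.

Condition on such a multigraph and select $M$ of these components. Condition also on all signs outside them. The numbers $Z_1,\dots,Z_M$ of solutions of the selected components are then independent.

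Fix $z\ge1$. Either $Z=z$ is now impossible, or it is equivalent to $Z_1\cdots Z_M=z'$ for a fixed integer $1\le z'\le2^{sM}$. In the second case, the set $S$ of prime factors of $z'$ has size at most $sM\le e^{c_0\delta s}$. For $Z=z$ to hold, all prime factors of every $Z_i$ must belong to $S$. By Proposition 2.5 this has probability at most $3^{-M}$. Therefore
$$Q_n\le3^{-M}+O(\sqrt n)e^{-M/4}\le\exp\big(-n^{\kappa-o(1)}\big),\qquad\text{and}\qquad1-\kappa\le\frac{\delta^2+I(d)}{c_0\delta}.$$

For $1/2\le d\le3/2$ we have $I(d)\le(1-d)^2$. If $d\ne1$, the choice $\delta=|1-d|$ proves the theorem with $C=2/c_0$. If $d=1$, the theorem follows because $\delta>0$ can be taken arbitrarily small. ∎
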